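# Splicing State-independent Importance Samples: Order log(1/p) Paths Suffice for the Tail of Any I.I.D. Sum

Claude

*Autonomous unpublished manuscript*

***Abstract*—State-independent importance sampling draws the increments of a random walk independently, so stored sample paths can be cut into pieces and spliced in every possible way. We ask what this is worth in rare event simulation. Let $S_n$ be a sum of $n$ i.i.d. random variables with an arbitrary distribution, and suppose that $p=\mathbb P\{S_n>b\}\ge e^{-L}$ for a given $L\ge1$. We show that splicing $O(L/\varepsilon^2)$ paths gives an unbiased estimator of $p$ with relative variance at most $\varepsilon^2$. The paths come from one explicit tail-adjusted distribution that does not depend on $b$, and the splicing takes time polynomial in $L$ and $1/\varepsilon$. With $1+\log n$ times as many paths, the variance bound extends to all events that are increasing in the path of the walk, including finite-horizon level crossing. For sums, order $L$ is optimal among fixed averages of likelihood ratio estimators built from independent draws. This remains so for sampling distributions tuned to the event: for regularly varying increments with more than two moments, at suitable thresholds of order $\sqrt{n\log n}$, bounded relative error requires order $L$ paths, and requires polynomially many in $1/p$ without splicing.**

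## I. Introduction

We study the estimation of $p=\mathbb P\{S_n>b\}$, where $S_n=X_1+\dots+X_n$ has i.i.d. increments. Murthy and Juneja [1] showed that bounded relative error can be achieved by sampling the increments independently from an exponential twist capped at $b$. They assume centered increments with a light left tail and a regularly varying right tail of index $\alpha>2$, and thresholds $b\ge\tilde c\,n^{1/2+\epsilon}$. Among the merits of state-independence, they point out that samples can be produced offline and stored.

Stored state-independent paths have a further property, which [1] does not use. The first half of one path followed by the second half of another is again a sample from the same distribution. Cutting $N$ paths into $r$ pieces therefore gives $N^r$ valid, though dependent, samples. The pieces of a state-dependent path cannot be exchanged in this way. How many stored paths are needed if all these samples are used?

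We show that order $L$ paths suffice whenever $p\ge e^{-L}$ and $L\ge1$. No assumption is made on the tails, the moments or the threshold. The reason is a distribution-free inequality (Theorem 1): under a suitable tail-adjusted distribution, two importance sampling replications $Z,Z'$ that share $k$ of their $n$ increments satisfy

$$\mathbb E[ZZ']\le p^2(1+CL/n)^k,$$

where $C$ is an absolute constant. Replications that share a fraction much smaller than $1/L$ of their increments are thus almost uncorrelated on the scale of $p^2$, although each may have enormous variance.

Earlier efficiency results rely on the shape of the tails. Exponential twisting handles light tails [3]. Regularly varying sums can be treated by state-dependent methods [4]. They can also be treated by splitting the event in two and sampling each part separately [2], which allows infinite variance and gives vanishing relative error for $b>n^{1/(\alpha\wedge2)+\epsilon}$. The sampler of [5] covers many path events of regularly varying walks. The sampler of [6] covers a wide class of tails, with logarithmic efficiency in fixed dimension. On the negative side, ordinary i.i.d. importance sampling is inefficient for heavy-tailed level crossing within a busy cycle [7].

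Recombining samples is an old idea, reviewed in Section II-D. Our contributions are the sampling distribution, the inequality above, and matching lower bounds. We know of no earlier bound for a recombined estimator that is logarithmic in $1/p$ and uniform over increment distributions.

Section II collects preliminaries. Section III treats sums and Section IV treats path events. Section V proves the lower bounds, and Section VI concludes. Three lemmas are proved in the appendix.

## II. Preliminaries

### A. Problem setup

Let $F$ be any distribution on $\mathbb R$, with tail $\bar F=1-F$, and put $Q(u)=\inf\{x:\bar F(x)\le u\}$. We write $X_i=Q(U_i)$ with $U_i$ independent and uniform on $(0,1)$. Since $Q$ is nonincreasing, small values of $U_i$ give large increments. Our targets are $p=\int_{(0,1)^n}\phi$, for measurable $\phi$ of two kinds.

- **P1**: $\phi$ takes values in $[0,1]$, is symmetric, and is nonincreasing in each coordinate. The main example is the indicator of $\{S_n>b\}$.
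- **P2**: $\phi$ is the indicator of $\{(S_1,\dots,S_n)\in A\}$, where $A$ is an increasing Borel subset of $\mathbb R^n$. Examples are $\{\max_{k\le n}S_k>b\}$, crossing a curved boundary, and crossing $b$ by time $n$ before entering $(-\infty,0]$.

The upper bounds use one assumption.

*Assumption 1:* A number $L\ge1$ with $p\ge e^{-L}$ is given.

Arithmetic operations, comparisons, elementary functions, uniform draws and evaluations of $Q$ have unit cost.

### B. Importance sampling and splicing

A *proposal* is a law $G$ on $(0,1)$ with respect to which Lebesgue measure has a density $w$, called the weight. If the $U_i$ are drawn independently from proposals with weights $w_i$, then $Z=\phi(U)\prod_iw_i(U_i)$ is unbiased for $p$.

For $I\subset\{1,\dots,n\}$, let $\phi_I$ be $\phi$ with the coordinates outside $I$ integrated out, and define

$$\zeta_I(\phi)=\frac1{p^2}\int\phi_I^2\prod_{i\in I}w_i(u_i)\,du_I .\tag{1}$$

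If two replications $Z,Z'$ share the coordinates in $I$ and are otherwise independent, then $\mathbb E[ZZ']=p^2\zeta_I$. For symmetric $\phi$ and a common proposal, we write $\phi_k$ and $\zeta_k$ when $|I|=k$.

*Splicing.* Draw $N$ independent paths, and partition $\{1,\dots,n\}$ into blocks $B_1,\dots,B_r$. For $\sigma\in\{1,\dots,N\}^r$, let $Z_\sigma$ be the replication that takes block $j$ from path $\sigma_j$. The *spliced estimator* is

$$\hat p=N^{-r}\sum_\sigma Z_\sigma .$$

It is unbiased, and $r=1$ gives the usual sample mean. Two independent uniform choices of $\sigma$ agree in each block independently with probability $1/N$. Hence, if $\zeta_I\le\prod_{i\in I}(1+x_i)$ for all $I$, with $x_i\ge0$, then

$$\frac{\mathbb E\hat p^2}{p^2}\le\prod_{j=1}^r\Big(1+\frac{\prod_{i\in B_j}(1+x_i)-1}{N}\Big).\tag{2}$$

Call a block *short* if it is a singleton or if $\sum_{i\in B_j}x_i\le1$. For a short block, $\prod_{B_j}(1+x_i)-1\le2\sum_{B_j}x_i$. If all blocks are short, (2) gives

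$$\mathbb E\hat p^2/p^2\le\exp\Big(\frac2N\sum_{i=1}^nx_i\Big).\tag{3}$$

*General recombinations.* The lower bounds cover a larger class. Let $\phi$ be symmetric, and draw $m$ independent points from arbitrary proposals $G_1,\dots,G_m$. Each $n$-subset $T$ of the draws gives a replication $Z_T$. A *recombination* is an estimator $\sum_T\pi_TZ_T$, where $\pi$ is a fixed probability vector. Splicing is a recombination with $m=Nn$, and so is the average over all $n$-subsets.

Let $K=|T\cap T'|$, where $T,T'$ are independent with law $\pi$. Since $\sum_l\mathbb P\{l\in T\}=n$,

$$\mathbb EK=\sum_{l=1}^m\mathbb P\{l\in T\}^2\ge n^2/m.\tag{4}$$

### C. Entropy inequalities and tail asymptotics

For a probability density $f$ on $(0,1)^k$, put $D(f)=\int f\log f$. For a density $\rho$ on $(0,1)$ and a proposal $G$, put $D(\rho\|G)=\int\rho\log(\rho w)$. We use three standard inequalities. If $f$ has one-dimensional marginals $\rho_i$, then

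$$\textstyle\sum_iD(\rho_i)\le D(f)\le\log\sup f.\tag{5}$$

For bounded $g$,

$$\textstyle\int\rho g\le D(\rho)+\log\int e^g.\tag{6}$$

Relative entropy dominates squared Hellinger distance, so the triangle inequality gives

$$\textstyle D(\rho\|G)+D(\rho'\|G)\ge\frac12\int(\sqrt\rho-\sqrt{\rho'})^2.\tag{7}$$

The last result of Section V needs the following assumption, which is used nowhere else.

*Assumption 2:* $\mathbb EX_1=0$, $\mathbb EX_1^2=1$, $\mathbb E|X_1|^{2+\delta}<\infty$ for some $\delta>0$, and $\bar F$ is regularly varying with index $-\alpha$, where $\alpha>2$.

Under Assumption 2, a theorem of A. V. Nagaev [18, Theorem 1.9] states that

$$\mathbb P\{S_n>b\}\sim\bar\Phi(b/\sqrt n)+n\bar F(b)\quad\text{as }n\to\infty,\ b\ge\sqrt n,\tag{8}$$

where $\bar\Phi$ is the standard normal tail.

### D. Review of existing techniques

*1) Tail-adjusted proposals:* The proposal of [1] is proportional to $e^{\theta(x\wedge b)}F(dx)$, with $\theta$ chosen so that $(b,\infty)$ receives mass about $1/n$. For a fixed number of heavy-tailed summands, [8] uses a much heavier tail than the original, and [9] twists the hazard function. Our proposal is related to both ideas.

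*2) Recombination:* The estimators of Section II-B are U-statistics or weighted versions of them [10]. Such statistics have been used to estimate convolution powers [11] and to permute regenerative cycles [12]. The spliced estimator appears as AND/OR importance sampling in [13] and as the product-form estimator in [14]. Expressing its variance through overlaps is standard. The task here is to bound $\zeta_I$ for rare events.

*3) Geometric rounding:* The thinning in Section III-B is an unbiased form of the rounding used in approximate counting [16], [17]. Those deterministic methods approximate tails of sums without sampling, and our lower bounds do not apply to them.

## III. Proposed algorithm for P1

For $c>0$, put $a=e^c-1$ and $y(u)=\log(1+a/u)$. We propose the law

$$G_c\big((0,u]\big)=\frac{c}{\log(1+a/u)},\qquad 0<u<1,\tag{9}$$

with $c=L/n$. It is sampled as $U=a/(e^{c/V}-1)$, with $V$ uniform. Differentiating (9) gives the weight

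$$w_c(u)=\frac{u(u+a)y^2}{ac}=\frac ac\Big(\frac{y/2}{\sinh(y/2)}\Big)^2\le\frac ac .\tag{10}$$

In particular, $w_c\le1+c$ when $c\le1$.

For continuous $F$, the sampled increments have tail $c/\log(1+a/\bar F(x))$. When $c$ is small, this is close to $\bar F(x)$ wherever $\bar F(x)\gg c$, and it is much heavier further out. If $n\bar F(b)=e^{-L}$, $L\to\infty$ and $L=o(n)$, it gives $(b,\infty)$ mass asymptotic to $1/n$, as in [1].

The following lemma is the property of $G_c$ that we need. It says that all monotone densities of entropy $O(c)$ lie within chi-square divergence $O(c)$ of this one law.

*Lemma 1:* Let $\lambda\ge1$, and let $\rho$ be a nonincreasing probability density on $(0,1)$ with $D(\rho)\le\lambda c$. Then $\int\rho^2w_c\le1+50\lambda^2c$.

The next lemma lets us replace $\phi$ by

$$\psi=(\phi+p)/2 .$$

This function also has integral $p$, and $e^{-2L}\le\psi\le1$ under Assumption 1.

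*Lemma 2:* Suppose that coordinate $i$ has proposal $G_{c_i}$, and let $x_i\ge50c_i$. If $\zeta_I(\psi)\le\prod_{i\in I}(1+x_i)$, then $\zeta_I(\phi)\le\prod_{i\in I}(1+9x_i)$.

### A. Variance of the spliced estimator

Throughout, $C=13500$. We have not tried to optimize this constant.

*Theorem 1:* Let $\phi$ be as in **P1**, and let Assumption 1 hold. With proposal $G_{L/n}$,

$$\zeta_k(\phi)\le(1+CL/n)^k,\qquad 0\le k\le n.\tag{11}$$

Consequently, if the sizes of the $r$ blocks differ by at most one, then

$$\frac{\mathbb E\hat p^2}{p^2}\le\Big(1+\frac{e^{2CL/r}-1}{N}\Big)^r .\tag{12}$$

If in addition $r\ge\min\{n,2CL\}$, then $\mathbb E\hat p^2/p^2\le e^{2CL/N}$.

*Proof:* Put $c=L/n$. We reveal the shared coordinates one at a time. Fix $j<n$ and $u_1,\dots,u_j$. The function

$$\psi(u_1,\dots,u_j,\cdot)/\psi_j(u_1,\dots,u_j)$$

is a density on $(0,1)^{n-j}$ bounded by $e^{2L}$. By symmetry, each of its $n-j$ marginals equals

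$$\rho=\psi_{j+1}(u_1,\dots,u_j,\cdot)/\psi_j(u_1,\dots,u_j),$$

which is nonincreasing. By (5), $D(\rho)\le2L/(n-j)$. Apply Lemma 1 with $\lambda=2n/(n-j)$ to the integral over $u_{j+1}$ in (1). This gives

$$\zeta_{j+1}(\psi)\le\Big(1+\frac{200\,c\,n^2}{(n-j)^2}\Big)\zeta_j(\psi),\qquad\zeta_0(\psi)=1.\tag{13}$$

We distinguish three cases.

- If $k\le n/2$, then (13) gives $\zeta_k(\psi)\le(1+800c)^k$.
- If $c\ge1$, use $\prod_{j<k}(n-j)\ge(n!)^{k/n}\ge(n/e)^k$. Then (13) gives $\zeta_k(\psi)\le(201e^2c)^k$.
- If $c<1$ and $k>n/2$, use $w_c\le1+c$ and $\int\psi_k^2\le p$. Then
$$\zeta_k(\psi)\le(1+c)^k/p\le e^{ck+cn}\le e^{3ck}\le(1+20c)^k.$$

In each case $\zeta_k(\psi)\le(1+1500c)^k$, and Lemma 2 yields (11).

Each block has at most $2n/r$ elements, so (2) with $x_i=CL/n$ gives (12). If $r\ge\min\{n,2CL\}$, all blocks are short, and (3) gives the last claim. ∎

The quantity $\zeta_k-1$ is the chi-square divergence between $k$ coordinates of the zero-variance measure and $G_{L/n}^{\otimes k}$. Thus (11) is a chi-square counterpart of the classical bound $kL/n$ on the relative entropy of those coordinates with respect to the original law (see [15]).

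For chi-square divergence, the change of measure cannot be omitted. Under the original law, the event $\{\min_iU_i\le q\}$ has $\zeta_1\ge q/p^2\ge1/(np)$.

### B. Evaluating the estimator

The spliced estimator has $N^r$ terms, but for $\{S_n>b\}$ it is the tail of a convolution of $r$ measures with $N$ atoms each. We control the number of atoms by random thinning.

Fix $0<\varepsilon\le1$ and put $\delta=\varepsilon/(2r)$. Let $\tau_0=0$ and $\tau_k=(1+\delta)^{k-\ell}$ for $1\le k\le\ell$, where $\ell$ is the least integer for which $\tau_1\le\delta e^{-L}$. Then $\ell=O(\delta^{-1}(L+\log(1/\delta)))$.

Let $\mu$ be a finitely supported measure with total mass $|\mu|$, and let $q$ be the nonincreasing quantile function of $\mu/|\mu|$. To *thin* $\mu$, draw $\xi_k$ uniformly from $(\tau_{k-1},\tau_k)$ for each $k$, and place mass $|\mu|(\tau_k-\tau_{k-1})$ at $q(\xi_k)$.

*Algorithm 1:*
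Given $n$, $L$, $\varepsilon$ and $b$, set $N=\lceil2CL/\varepsilon^2\rceil$ and $r=\min\{n,\lceil2CL\rceil\}$. Use consecutive blocks whose sizes differ by at most one.

STEP 1: Draw $U_{ti}$, for $t\le N$ and $i\le n$, independently from $G_{L/n}$

STEP 2: Store $s_{tj}=\sum_{i\in B_j}Q(U_{ti})$ and $W_{tj}=\prod_{i\in B_j}w_{L/n}(U_{ti})$, and let $f_{tj}(x)=s_{tj}+x$

STEP 3: Start with $\mu$ equal to a unit mass at $0$. For $j=r,\dots,1$, set $\mu\leftarrow N^{-1}\sum_tW_{tj}\,\mu\circ f_{tj}^{-1}$ and then thin $\mu$

STEP 4: RETURN $\tilde p=\mu((b,\infty))$

Only Step 4 involves $b$, so Steps 1–3 can be run offline. Without thinning, the output would be exactly $\hat p$. Let $M=\prod_j(N^{-1}\sum_tW_{tj})$, which is the spliced estimator for $\phi\equiv1$.

*Lemma 3:* Given the paths, $\tilde p$ has mean $\hat p$, and $|\tilde p-\hat p|\le\varepsilon(\hat p+e^{-L}M)$. This holds for any nondecreasing maps $f_{tj}$ and any starting point in Step 3, with $\hat p$ denoting the output without thinning.

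*Theorem 2:* For every $F$, $n$ and $b$, the output of Algorithm 1 is unbiased for $p=\mathbb P\{S_n>b\}$. Under Assumption 1,

$$\operatorname{Var}\tilde p\le13\varepsilon^2p^2 .$$

Steps 1–2 cost $O(nL/\varepsilon^2)$. Steps 3–4 cost $O(L^4/\varepsilon^3)$, up to factors logarithmic in $L/\varepsilon$.

*Proof:* Theorem 1, applied to the event and to $\phi\equiv1$, gives $\mathbb E\hat p^2\le e^{\varepsilon^2}p^2$ and $\mathbb EM^2\le e^{\varepsilon^2}$. By Lemma 3 and $e^{-L}\le p$,

$$\operatorname{Var}\tilde p\le\operatorname{Var}\hat p+\varepsilon^2\,\mathbb E(\hat p+pM)^2\le(2+4e)\varepsilon^2p^2 .$$

Each of the $r=O(L)$ rounds of Step 3 sorts and scans at most $N\ell$ atoms. This gives the stated cost. ∎

## IV. Proposed algorithm for P2

Path events are not symmetric, but moving a larger increment to an earlier time can only help them. This property replaces symmetry if we let the proposal depend on time. We draw $U_i$ from $G_{L/i}$, independently of the other increments. This rule does not involve the event or the horizon.

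*Theorem 3:* Let $\phi$ be as in **P2**, and let Assumption 1 hold. With proposals $G_{L/i}$, for every $I$,

$$\zeta_I(\phi)\le\prod_{i\in I}(1+CL/i).\tag{14}$$

There is a partition into $r\le2CL(1+\log n)+1$ consecutive blocks, depending only on $n$ and $L$, for which

$$\mathbb E\hat p^2/p^2\le\exp\big(2CL(1+\log n)/N\big).$$

*Proof:* We reveal the coordinates in $I$ from last to first. When $i\in I$ is to be revealed, the coordinates $1,\dots,i$ are all still free. Let $f$ be the density proportional to $\psi$ on the free coordinates, and let $\rho_j$ be its marginals. These are nonincreasing, and (5) gives

$$\sum_{j\le i}D(\rho_j)\le2L.$$

Let $j<i$ and $u_j<u_i$. Exchanging $u_j$ and $u_i$ cannot raise $S_j,\dots,S_{i-1}$, and it leaves the other partial sums unchanged. So the exchange cannot raise $f$. It follows that, for every $t$,

$$\int_0^t\rho_j-\int_0^t\rho_i=\int_{\{u_j<t\le u_i\}}f-\int_{\{u_i<t\le u_j\}}f\ \ge0 .$$

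The function $\log\rho_i$ is bounded and nonincreasing. Therefore

$$D(\rho_j)\ge\int\rho_j\log\rho_i\ge\int\rho_i\log\rho_i=D(\rho_i),$$

where the first inequality is the nonnegativity of relative entropy. Summing over $j\le i$ gives $D(\rho_i)\le2L/i$.

By Lemma 1 with $c=L/i$ and $\lambda=2$, revealing coordinate $i$ multiplies $\zeta(\psi)$ by at most $1+200L/i$. Lemma 2 now gives (14).

Put $x_i=CL/i$, so that $\sum_ix_i\le CL(1+\log n)$. Form blocks from left to right, extending each as far as it remains short. Any two consecutive blocks then have total $x$-weight above one, which bounds $r$. The second moment bound follows from (3). ∎

For $\{\max_{1\le k\le n}S_k>b\}$, the estimator can be evaluated as in Algorithm 1. Use the proposals and blocks of Theorem 3, with $N=\lceil2CL(1+\log n)/\varepsilon^2\rceil$. Let $m_{tj}$ be the largest partial sum within block $j$ of path $t$. Start Step 3 from a unit mass at $-\infty$, and take

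$$f_{tj}(x)=\max\{m_{tj},\,s_{tj}+x\}.$$

These maps are nondecreasing, so Lemma 3 and the proof of Theorem 2 apply. For every increment distribution, the output is unbiased, and under Assumption 1 its relative variance is at most $13\varepsilon^2$. The cost is $O(nN)$ plus a polynomial in $L$, $\log n$ and $1/\varepsilon$.

## V. Lower bounds

We first show that only the constant in (11) can be improved, if one proposal on $(0,1)$ is to serve every problem.

*Proposition 1:* For every $n$, every $L\ge1$ and every proposal $G$, there is an event of type **P1** with $p\ge e^{-L}$ and

$$\zeta_k\ge\big(1+L/(12n)\big)^k,\qquad0\le k\le n.$$

For this event, every recombination of $m$ draws from $G$ has relative variance at least $nL/(12m)$.

*Proof:* Put $c=L/n$. For $0\le s\le c$, consider the event that $U_i<e^{-s}$ for all $i$. This is $\{S_n>n-1\}$ for Bernoulli increments. It has $p\ge e^{-L}$ and $\zeta_k=\chi(s)^k$, where

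$$\chi(s)=e^{2s}\int_0^{e^{-s}}w .$$

Suppose that $c\le5$. By Jensen's inequality, $\log\chi(s)$ is at least the relative entropy of the uniform law on $(0,e^{-s})$ with respect to $G$. So (7) gives

$$\max\{\chi(0),\chi(c)\}\ge1+\tfrac12(1-e^{-c/2})\ge1+c/12 .$$

Suppose that $c>5$. One of the intervals $(e^{-j-1},e^{-j})$, with $0\le j\le\lfloor c\rfloor$, has $G$-mass at most $1/c$. Cauchy–Schwarz on that interval gives $\chi(j)\ge(1-1/e)^2c\ge1+c/12$.

In both cases the relative variance is $\mathbb E\zeta_K-1\ge(c/12)\,\mathbb EK$, and (4) completes the proof. ∎

One might hope to do better by tuning the proposals to $F$ and $b$. The next theorem rules this out for regularly varying increments, at thresholds just below the range of [1].

*Theorem 4:* Under Assumption 2, there are $\gamma\in(0,1)$ and thresholds $b_n\sim\sqrt{(\alpha-2)n\log n}$ with the following properties. The probabilities $p_n=\mathbb P\{S_n>b_n\}$ satisfy $L_n:=\log(1/p_n)\sim(\alpha/2-1)\log n$. For all large $n$, all proposals $G_1,\dots,G_m$ and all recombinations $\hat p$,

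$$\mathbb E\hat p^2\ge\gamma\,p_n^2\;\mathbb E\,e^{\gamma L_nK/n}.\tag{15}$$

*Proof:* We find two ways for the event to occur that have comparable probabilities but different marginals.

*The threshold.* For $b=\sqrt{tn\log n}$, uniformly for $t$ in compact subsets of $(0,\infty)$,

$$\bar\Phi(b/\sqrt n)=n^{-t/2+o(1)},\qquad n\bar F(b)=n^{1-\alpha/2+o(1)}.$$

Replace $\bar F$ by an asymptotically equivalent continuous function and use the intermediate value theorem. This gives $b=b_n\sim\sqrt{(\alpha-2)n\log n}$ with $\bar\Phi(b/\sqrt n)\sim2^\alpha\eta$, where $\eta=n\bar F(b)$. By (8), $p_n\sim(2^\alpha+1)\eta$, which also gives the asymptotics of $L_n$.

*Two subevents.* Put $z=\sqrt{n/\log n}$ and

$$\kappa(u)=\max\{Q(u),-z\}\,\mathbf 1\{Q(u)\le z\},\qquad Y=\sum_i\kappa(U_i).$$

We have $\int\kappa^2\le1$ and $|\int\kappa|\le\mathbb E[X_1^2;|X_1|>z]/z$. Hence $\mathbb EY=o(b)$ and $\operatorname{Var}Y=o(b^2)$. Define

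$$A_1=\{S_n>b,\ Y>b/2\},\qquad A_2=\{S_n>b,\ Y\le b/4\}.$$

If $S_n>b$ and $Y\le b/2$, then the increments above $z$ add up to more than $b/2$. Either one increment exceeds $b/2$, or two exceed $z$. This has probability at most

$$n\bar F(b/2)+(n\bar F(z))^2=(2^\alpha+o(1))\eta,$$

because $(n\bar F(z))^2=n^{2-\alpha+o(1)}=o(\eta)$. Thus $\mathbb P(A_1)\ge(1-o(1))\eta$.

The event $A_2$ occurs if exactly one increment exceeds $2b$, while the others have sum at least $-b$ and contribute at most $b/4$ to $Y$. By independence and Chebyshev's inequality,

$$\mathbb P(A_2)\ge(1-o(1))\,n\bar F(2b)\sim2^{-\alpha}\eta .$$

So both subevents have probability at least a constant multiple of $p_n$.

*Their marginals.* Let $\rho_s$ be the density of $U_1$ given $A_s$, for $s=1,2$. By symmetry and (5), $D(\rho_s)=O(z^{-2})$. Apply (6) with $g=\kappa^2/z^2\in[0,1]$ and use $e^g\le1+2g$. This gives

$$\int\kappa^2\rho_s\le z^2D(\rho_s)+2=O(1).$$

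By the definitions of $A_1$ and $A_2$, $\int\kappa(\rho_1-\rho_2)\ge b/(4n)$. Writing $\Delta=\int(\sqrt{\rho_1}-\sqrt{\rho_2})^2$, Cauchy–Schwarz gives

$$\Big(\frac b{4n}\Big)^2\le2\Delta\int\kappa^2(\rho_1+\rho_2).$$

Hence $\Delta\ge4\gamma L_n/n$ for some $\gamma>0$ and all large $n$.

*The second moment.* Fix $T,T'$ with $|T\cap T'|=k$, and let $f_s$ be the density of $k$ coordinates given $A_s$. Then $\phi_k\ge\mathbb P(A_s)f_s$. Jensen's inequality and (5) give

$$\mathbb E[Z_TZ_{T'}]\ge\mathbb P(A_s)^2\int f_s^2\prod_{l\in T\cap T'}w_l\ \ge\ \mathbb P(A_s)^2\exp\Big(\sum_{l\in T\cap T'}D(\rho_s\|G_l)\Big).$$

Take the geometric mean over $s=1,2$ and apply (7):

$$\mathbb E[Z_TZ_{T'}]\ge\mathbb P(A_1)\mathbb P(A_2)\,e^{k\Delta/4}.$$

Averaging over $T,T'$, and decreasing $\gamma$ if necessary, proves (15). ∎

Suppose that $\mathbb E\hat p^2\le\beta p_n^2$ at these thresholds, for a constant $\beta\ge1$. By (15), (4) and Jensen's inequality,

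$$m\ge\gamma nL_n/\log(\beta/\gamma).$$

So no recombination improves on the order $nL$ of the number of draws in Theorem 2.

For splicing with any $r$ blocks, (15) and the convexity of $x\mapsto\log(1+(e^x-1)/N)$ give

$$\frac{\mathbb E\hat p^2}{p_n^2}\ge\gamma\Big(1+\frac{e^{\gamma L_n/r}-1}{N}\Big)^r .$$

This matches (12) up to constants in the exponent and in front. Since $(\beta/\gamma)^{1/r}-1\le\beta/(\gamma r)$, it forces

$$N\ge(\gamma/\beta)\,r\,(e^{\gamma L_n/r}-1).$$

Without splicing ($r=1$), at least order $p_n^{-\gamma}$ paths are needed. Moreover, $O(L_n)$ paths can suffice only if they are cut into at least order $L_n$ pieces.

## VI. Conclusion

Independence of the sampled increments has a statistical benefit as well as a computational one. After splicing, $O(L)$ stored paths from the proposal (9) give bounded relative error for any i.i.d. sum, at any threshold whose probability is at least $e^{-L}$. In the worst case, no recombination needs fewer draws by more than a constant factor.

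The results have limits. In the range covered by [1] and [2], those specialized algorithms need only a bounded number of paths. Our constants are large, and we report no numerical experiments. We have given fast evaluation only for the sum and the running maximum. We do not claim that the factor $\log n$ in Theorem 3 is necessary.

## Appendix

*Proof of Lemma 1*

Write $D=D(\rho)$, $w=w_c$ and $h(s)=s\log s-s+1\ge0$, so that $\int h(\rho)=D$. We use Young's inequality $st\le h(s)+e^t-1$, valid for $s\ge0$.

Fix $u$, and apply (6) to the function equal to the constant $y=y(u)$ on $(0,u)$ and to zero elsewhere. Since $\rho$ is nonincreasing,

$$y\,u\,\rho(u)\le D+\log\big(1+u(e^y-1)\big)=D+c\le2\lambda c .$$

Combining this with (10) and $y\le a/u$ gives the pointwise bound

$$\rho w\le2\lambda\,(u+a)y/a\le2\lambda(1+y).\tag{16}$$

*Case $c\ge1$.* We have $y\le c+\log(1/u)$. Young's inequality gives $\rho\log(1/u)\le2h(\rho)+2(u^{-1/2}-1)$, and the right side has integral $2D+2$. By (16),

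$$\int\rho^2w\le2\lambda(3+c+2D)\le12\lambda^2c .$$

*Case $c<1$.* Here $w\le1+c\le2$ and $a\le2c$. Since $\int1/w=1$, Cauchy–Schwarz gives $\int w\ge1$. Therefore

$$\int\rho^2w=\int(\rho-1)^2w+2\int\rho w-\int w\le1+2c+\int(\rho-1)^2w .$$

Let $J=\{\rho>e^2\}$. On $[0,e^2]$ we have $h''\ge e^{-2}$, so $(\rho-1)^2\le2e^2h(\rho)$ outside $J$. The complement of $J$ thus contributes at most $4e^2D\le30\lambda c$ to the last integral.

On $J$ we have $1\le\rho\le h(\rho)$, so $|J|\le\int_J\rho\le D$. Young's inequality gives

$$\rho y\le2h(\rho)+2(e^{y/2}-1)\le2h(\rho)+2\sqrt{a/u}.$$

Using (16) and $\int_Ju^{-1/2}\,du\le2\sqrt{|J|}$, we get

$$\int_J(\rho-1)^2w\le\int_J\rho^2w\le2\lambda\big(3D+4\sqrt{aD}\big)\le18\lambda^2c .$$

The total is at most $1+2c+30\lambda c+18\lambda^2c\le1+50\lambda^2c$. ∎

*Proof of Lemma 2*

Let $W=\prod_{i\in I}w_{c_i}(U_i)$ and $B=\prod_{i\in I}(1+x_i)-1$. Under the proposals,

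$$\operatorname{Var}(\phi_IW/p)=\zeta_I(\phi)-1,\qquad\operatorname{Var}(\psi_IW/p)=\zeta_I(\psi)-1\le B .$$

Lemma 1 with $\rho\equiv1$ and $\lambda=1$ gives $\int w_{c_i}\le1+50c_i$, so $\operatorname{Var}W\le B$. Since $\phi_IW/p=2\psi_IW/p-W$, the triangle inequality for standard deviations gives $\zeta_I(\phi)-1\le9B$. Expanding the products shows that $9B\le\prod_{i\in I}(1+9x_i)-1$. ∎

*Proof of Lemma 3*

Thinning preserves total mass and is conditionally unbiased. The other operation in Step 3 is linear in $\mu$. Hence $\tilde p$ has conditional mean $\hat p$, and the final total mass is $M$.

For an increasing subset $H$ of $[-\infty,\infty)$, put

$$\mu^+(H)=\mu(H)+e^{-L}|\mu| .$$

The set $\{\xi:q(\xi)\in H\}$ is an initial interval of length $\mu(H)/|\mu|$. Thinning can miscount only the cell that contains the endpoint of this interval. If that is the first cell, its mass is at most $\delta e^{-L}|\mu|$. If it is cell $k\ge2$, its mass is $\delta\tau_{k-1}|\mu|\le\delta\mu(H)$. So thinning multiplies each $\mu^+(H)$ by a factor in $[1-\delta,1+\delta]$.

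The linear operation replaces $\mu^+(H)$ by

$$N^{-1}\sum_tW_{tj}\,\mu^+(f_{tj}^{-1}H),$$

and each set $f_{tj}^{-1}H$ is again increasing. It therefore preserves bounds on the ratio of the thinned to the unthinned values of $\mu^+$ that hold for all increasing $H$. After $r$ rounds,

$$(1-\delta)^r\le\frac{\tilde p+e^{-L}M}{\hat p+e^{-L}M}\le(1+\delta)^r .$$

Since $\delta=\varepsilon/(2r)$, both bounds lie within $\varepsilon$ of one. ∎
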